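# Sequences of regressions whose independences force them to be Gaussian

Claude

*Autonomous unpublished manuscript*

***ABSTRACT**: We show that finitely many conditional independences can force a distribution to be Gaussian. Let $\Sigma$ be a regular correlation matrix of order at least two, with rational entries and a connected covariance graph. We extend $N(0,\Sigma)$ to a regular Gaussian distribution on a larger finite set of variables, with the following property. If a positive density satisfies all independences of the extension, then the dependence among the original variables is carried entirely by scores, one vector for each variable, that form finitely many independent copies of $N(0,\Sigma)$. No linearity, moments, smoothness or parametric family are assumed. A conditional version holds for densities with zeros. Hence some regular Gaussian independence structures belong to no discrete distribution, whether it has finitely or countably many levels. For finitely many levels, we give an example in six variables.*

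## 1 Introduction and motivation

**Independence structures and types of variable.** A regression graph says which variables depend on which others. It leaves open whether they are measurements, counts or categories. For instance, every directed acyclic graph has both a faithful Gaussian and a faithful multinomial distribution; see Meek (1995).

Wermuth (2012) argued that faithfulness asks too much of sequences of regressions, since the contributions of several paths may cancel. She introduced traceable regressions instead. These retain three properties of regular Gaussian distributions: composition, intersection and singleton transitivity. They are meant to behave like Gaussian regressions while leaving the type of distribution largely free. Among her open questions is which distributions represent traceable regressions. For work on non-Gaussian distributions with such properties, see Wermuth, Marchetti and Cox (2009), Fallat et al. (2017) and Boege (2025).

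We ask how far the imitation can go. If a distribution has all the independences of a given regular Gaussian distribution, including those due to path cancellations, can it still be of any type?

The discrete case of this question is among the open problems of Studený (2005, Chapter 9). The Gaussian structures on four variables were determined by Lněnička and Matúš (2007). A recent preprint, arXiv:2612.43101, shows that each of them is also the structure of a positive binary table, and that this does not extend to all Gaussian structures on more variables. Consequences of a cancellation within the Gaussian family are studied by Drton et al. (2024).

**Earlier characterizations.** Classical characterizations of the normal law start from a linear structure. The Darmois–Skitovich theorem concerns linear forms; see Kagan, Linnik and Rao (1973). Bryc and Plucińska (1985) assume linear regressions and constant conditional variances along an infinite sequence. Geiger and Heckerman (2002) use independences among given algebraic functions of parameters.

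Independences combined with functional dependences can express much more. They can force a group structure (Matúš, 1999), and with quantifiers they can encode arithmetic (Li, 2023). In a regular Gaussian distribution, however, no variable is a function of the others. I know of no earlier result in which its independences alone determine the form of a distribution.

**Forcing a Gaussian distribution.** Let $\Sigma$ be as in the abstract. We construct a regular Gaussian distribution $G$ with margin $N(0,\Sigma)$, and we determine exactly which margins occur among the positive densities that satisfy the independences of $G$. In each of them, every variable has a score vector, these scores form $m$ independent copies of $N(0,\Sigma)$, and there is no further dependence. The number $m\geq 0$ cannot be fixed, since replicating a distribution preserves its independences.

For densities with zeros, the same conclusion holds conditionally on further variables. This gives a negative answer to Studený's question, also for counts.

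The construction rests on the Gaussian family that Wermuth (2012) gave as a violation of set transitivity, extending an example of Cox and Wermuth (1993). In the Kronecker square of one member of this family, information on the row regressions improves the information on the column regressions, and conversely. A finite list of independences can therefore be used infinitely often.

**Structure of the paper.** Section 2 gives definitions. Section 3 shows how an array of sixteen variables turns two exponential moments into linear regressions with independent residuals. Section 4 constructs $G$ and derives those moments from independences. Section 5 contains the main results. Two small examples for contingency tables follow in Section 6, and a discussion in Section 7.

## 2 Definitions and terminology

**Densities and independences.** Node sets are finite. Variable $Y_i$ takes values in a standard Borel space with a $\sigma$-finite measure, and a ***density*** refers to the product of these measures. This covers all discrete distributions. A density is ***positive*** if it is positive almost everywhere. We write $a\perp\!\!\!\perp b\mid c$ when $Y_a$ and $Y_b$ are independent given $Y_c$, and often omit union signs. The set of all such statements is the ***independence structure*** of the distribution.

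Identities between functions hold almost everywhere. By Fubini's theorem, finitely many identities remain valid when one argument is fixed at any level outside a null set. We call such a level ***typical***. A function is ***free of*** $y_i$ if it agrees almost everywhere with a function not involving $y_i$. A function that is free of each $y_i$, $i\in a$, is free of $y_a$.

**Definition 1. Inheriting independences.** Let $G$ be a regular Gaussian distribution. A density $f$ on the same node set ***inherits*** $G$ if every independence of $G$ holds for $f$. It is a ***counterpart*** of $G$ if the two independence structures are equal.

Every counterpart satisfies composition, intersection and singleton transitivity, since these are properties of the independence structure. We write $X_i$ for the variables of $G$ and $Y_i$ for those of $f$.

Throughout, $\Sigma=(\rho_{ij})$ is a regular correlation matrix on a node set $N$ with $n\geq2$ nodes. Its entries are rational, and the graph of the pairs with $\rho_{ij}\neq0$ is connected. The entries of $\Sigma^{-1}$ are $\sigma^{ij}$.

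**Definition 2. Gaussian dependence.** For an integer $m\geq0$, a density $f_N$ has ***Gaussian dependence of type*** $(\Sigma,m)$ if there are measurable functions $\zeta_i$ with values in $\mathbb R^m$ such that

1. the vector $(\zeta_i(Y_i))_{i\in N}$ has distribution $N(0,\Sigma\otimes I_m)$;
2. $f_N/\prod_i f_i$ equals the corresponding ratio for $N(0,\Sigma\otimes I_m)$, evaluated at $(\zeta_i(y_i))_{i\in N}$.

For $m=0$, this means mutual independence. For $m=1$ and increasing $\zeta_i$, it is the Gaussian copula with correlation matrix $\Sigma$.

**Scores and residuals.** A ***score vector*** $\psi=(\psi_i)$ assigns to each node a real measurable function of its variable. We write $\psi_i$ also for $\psi_i(Y_i)$. Let $\Pi_{o|c}$ be the row of coefficients in the Gaussian regression of $X_o$ on $X_c$. The ***residual*** of $\psi$ in this regression is
$$
\xi_{o|c}(\psi)=\psi_o-\Pi_{o|c}\psi_c .
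$$
The coefficients always come from the Gaussian distribution, and the random variables from $f$.

We use the following classical result.

**Lemma 1. Darmois–Skitovich theorem.** (Kagan, Linnik and Rao, 1973, Chapter 3.) *Let $W_1,\dots,W_q$ be independent real random variables. If $\sum a_lW_l$ and $\sum b_lW_l$ are independent, then each $W_l$ with $a_lb_l\neq0$ is normal, possibly with variance zero.*

## 3 Forcing linear regressions in an array

**A Gaussian distribution with four independences.** Let
$$
\Gamma=\begin{pmatrix}I_2&B\\B&I_2\end{pmatrix},\qquad
B=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad B^2=\tfrac12 I_2 .
$$
The matrix $\Gamma$ is positive definite. Each of the pairs $\{1,2\}$ and $\{3,4\}$ is independent marginally and also given the other pair. This is the structure of Wermuth's example with two variables in each block. For an index $q$, let $q'$ be the other member of its pair, and let $\bar q$ be the opposite pair.

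An ***array*** consists of sixteen nodes $(p,q)$, $1\leq p,q\leq4$, with Gaussian covariance matrix $\Gamma\otimes\Gamma$. Thus the covariance of $(p,q)$ and $(k,l)$ is $\Gamma_{pk}\Gamma_{ql}$. The ***row regression*** of $(p,q)$ has regressors $\{p\}\times\bar q$. Its ***column regression*** has regressors $\bar p\times\{q\}$. All coefficients in these 32 regressions are $\pm\frac12$.

**Lemma 2. Independences of an array.** *Put*
$$
o=(p,q),\quad o'=(p,q'),\quad c=\bar p\times\{q\},\quad c'=\bar p\times\{q'\},\quad \{u,u'\}=\{p\}\times\bar q .
$$
*In the Gaussian array,*

*(i) $oc\perp\!\!\!\perp o'c'$;*

*(ii) $u$, $u'$ and $cc'$ are mutually independent given $oo'$;*

*(iii) $u\perp\!\!\!\perp u'\mid cc'$.*

*Proof.* Statement (i) holds because $\Gamma_{qq'}=0$.

The row regressions of $u$ and $u'$ both have regressors $o,o'$. By the Kronecker form, their residuals are uncorrelated with every variable in columns $q$ and $q'$. The residuals have covariance matrix $I_2-B^2=\frac12I_2$. This gives (ii).

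Given $X_{cc'}$, the pair $(X_o,X_{o'})$ has covariance matrix $\frac12I_2$. Hence $(X_u,X_{u'})$ has conditional covariance matrix $\frac12B^2+\frac12I_2$, which is diagonal. ∎

**From two moments to independent residuals.** For the rest of this section, $f$ is a density on an array that inherits $N(0,\Gamma\otimes\Gamma)$. Call a score vector $\psi$ ***admissible*** if, in each of the 32 regressions, both
$$
E[\exp\{\xi_{o|c}(\psi)\}\mid Y_c]\qquad\text{and}\qquad E[\exp\{-\xi_{o|c}(\psi)\}\mid Y_c]
$$
are finite constants.

**Lemma 3. Averaging admissible scores.** *If $\psi$ and $\chi$ are admissible, then so is $(\psi+\chi)/2$.*

*Proof.* Consider the column regression of $o$ on $c$, in the notation of Lemma 2. The coefficient vectors in the row regressions of $u$ and $u'$ are orthogonal. Multiplied by suitable signs $s,s'$, they become $(\frac12,\frac\eta2)$ and $(\frac12,-\frac\eta2)$ for some $\eta=\pm1$. Admissibility and Lemma 2(ii) give
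$$
E[e^{s\psi_u+s'\chi_{u'}}\mid Y_{oo'cc'}]
=C_1C_2\exp\{\tfrac12(\psi_o+\chi_o)+\tfrac\eta2(\psi_{o'}-\chi_{o'})\}. \tag{1}
$$
Here $C_1$ and $C_2$ are the constants belonging to $s\psi$ at $u$ and to $s'\chi$ at $u'$.

For a score vector $g$, put
$$
h(g)=\log E[e^{g_o}\mid Y_c],\qquad h'(g)=\log E[e^{\eta g_{o'}}\mid Y_{c'}].
$$
These are finite at $\pm\psi$ and $\pm\chi$, by admissibility in the column regressions. By Hölder's inequality, they are finite on the convex hull of these four vectors. By Lemma 2(i), the expectation of (1) given $Y_{cc'}$ is
$$
C_1C_2\exp\Big\{h\Big(\frac{\psi+\chi}2\Big)+h'\Big(\frac{\psi-\chi}2\Big)\Big\}.
$$
By Lemma 2(iii), this is the product of the two expressions obtained with $\chi=0$ and with $\psi=0$. Therefore
$$
h\Big(\frac{\psi+\chi}2\Big)-h\Big(\frac\psi2\Big)-h\Big(\frac\chi2\Big)
=h'\Big(\frac\psi2\Big)+h'\Big(-\frac\chi2\Big)-h'\Big(\frac{\psi-\chi}2\Big).
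$$
The left side is a function of $Y_c$, and the right side is a function of the independent variable $Y_{c'}$. Both sides are thus constant.

Now let $\delta(g)=\log E[\exp\{\xi_{o|c}(g)\}\mid Y_c]$. It differs from $h(g)$ by a term linear in $g$, so
$$
\delta\Big(\frac{\psi+\chi}2\Big)-\delta\Big(\frac\psi2\Big)-\delta\Big(\frac\chi2\Big)\quad\text{is constant.} \tag{2}
$$
Apply (2) with both vectors equal to $\psi$. Since $\delta(\psi)$ is constant, so is $\delta(\psi/2)$. The same holds for $\delta(\chi/2)$, and then (2) shows that $\delta((\psi+\chi)/2)$ is constant.

The argument applies also to $-\psi,-\chi$. With rows and columns interchanged, it covers the row regressions. ∎

**Proposition 1. Linear regressions with independent residuals.** *Let $\psi$ be a finite linear combination of admissible score vectors. In every row and column regression, $\xi_{o|c}(\psi)$ is independent of $Y_c$ and has finite variance.*

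*Proof.* Let $\psi^1,\dots,\psi^q$ be admissible. Their negatives and the zero vector are admissible too. By repeated use of Lemma 3, so is $\sum t_l\psi^l$ for all dyadic rationals $t_l$ with $\sum|t_l|\leq1$.

Consider the vector of residuals $(\xi_{o|c}(\psi^l))_l$. Outside one null set, its conditional moment generating function given $Y_c$ equals its marginal one at these countably many points $t$. Both functions are finite on $\{\sum|t_l|\leq1\}$ and continuous in its interior. They therefore agree near zero, so the conditional and marginal distributions coincide and have all moments. ∎

## 4 Obtaining scores from independences

Proposition 1 needs admissible scores to start from. We obtain them as log-likelihood ratios between two levels of one additional variable.

**The generating process.** The Gaussian distribution $G$ is generated in four steps. All means are zero. Each $\varepsilon$ is a new, independent standard normal variable.

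*Step 1: arrays.* Take $X_N$ with covariance matrix $\Sigma$, and an independent copy $X_{N'}$. For each $i\in N$, complete $X_i$ and its copy $X_{i'}$ to an array in which they occupy positions $(1,1)$ and $(1,2)$. Generate the other fourteen entries from their conditional distribution given these two, independently of everything else. Let $M$ be the set of all $16n$ nodes. The covariance matrix of $X_M$ is regular and rational.

*Step 2: the probe.* Add $X_0$, independent of $X_M$, with variance $\tau>\max_{i\neq j}|\sigma^{ij}|$.

*Step 3: test nodes.* For $o\in M$ and $c\subseteq M\setminus o$, define a vector $k$ by
$$
k\cdot x_M=D\,(x_o-\Pi_{o|c}x_c).
$$
Choose the positive integer $D$ so that all these vectors have integer entries and all variances $\operatorname{var}(k\cdot X_M)$ are integers. Let $\mathcal K$ consist of these vectors and their negatives. For each $k\in\mathcal K$, put $v_k=\operatorname{var}(k\cdot X_M)+1$ and add two nodes $r=r_k$ and $t=t_k$:
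$$
X_r=v_kX_0+\varepsilon_r,\qquad X_t=k\cdot X_M+X_r+X_0+\varepsilon_t .
$$
Let $M^+$ consist of $M$ and all test nodes.

*Step 4: tags.* A ***tag*** of $i\in M^+$, with sign $\gamma_z=\pm1$ and scale $\lambda_z>0$, is a node $z$ with
$$
X_z=\lambda_z^{-1}X_i+\lambda_z\gamma_zX_0+\varepsilon_z .
$$
Let $T$ be an integer exceeding all $v_k$ and all absolute entries of the vectors in $\mathcal K$. Give each node of $M^+$ exactly $T$ tags of each sign, with scale one.

In addition, for each pair $i\neq j$ in $N$ with $\sigma^{ij}\neq0$, give $i$ and $j$ one further tag each, say $z$ and $z'$. Choose their signs and a common scale $\lambda$ so that
$$
\sigma^{ij}=\frac{\gamma_z\gamma_{z'}}{\tau^{-1}+2\lambda^2}. \tag{3}
$$
The choice of $\tau$ makes this possible.

The resulting distribution $G$ is regular. We denote its node set by $V$. Tags serve to express integer coefficients by independences. Within the Gaussian family, arithmetic has been encoded by independences before; see Boege (2022).

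For $a\subseteq M^+$, the log-density of $X_a$ given $X_0=\theta$ has one term involving both $\theta$ and $x_a$. Write it as $\theta\,\beta_a\cdot x_a$. For $i\in M$, and for the test nodes $r,t$ of $k$,
$$
\beta_{\{i\}}=0,\quad \beta_{\{r\}}=v_k,\quad \beta_{\{t\}}=1,\quad
\beta_{Mr}=(0,v_k),\quad \beta_{Mrt}=(-k,\,v_k-1,\,1). \tag{4}
$$
The third value arises because $X_t$ given $X_0=\theta$ has mean $(v_k+1)\theta$ and variance $v_k+1$. The others can be read from the generating equations.

**Lemma 4. Cancellations in $G$.**

*(i) Let $i\in a\subseteq M^+$, and let $w$ be a set of tags of $i$ whose signs sum to $\beta_{a,i}$. Then $0\perp\!\!\!\perp i\mid (a\setminus i)\,w$.*

*(ii) For the two tags in (3), $i\perp\!\!\!\perp j\mid (N\setminus\{i,j\})\,zz'$.*

*Proof.* A tag $z$ of $i$ contributes $-\gamma_z\theta x_i$ to the joint log-density. In the margin on $0,a,w$, the coefficient of $\theta x_i$ is therefore $\beta_{a,i}-\sum_{z\in w}\gamma_z=0$. This proves (i).

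In the margin on $0,N,z,z'$, node 0 has precision $\tau^{-1}+2\lambda^2$. Its concentrations with $i$ and $j$ are $\gamma_z$ and $\gamma_{z'}$. Marginalizing over node 0 subtracts the right side of (3) from $\sigma^{ij}$, which proves (ii). ∎

**Scores as log-likelihood ratios.** Now let $f$ be any positive density that inherits $G$. We write $\theta$ for a level of $Y_0$, which need not be real-valued, and fix a typical level $\theta_0$. For a node set $a$ not containing 0, and for a tag $z$ of $i$, put
$$
L_a=\log\frac{f(y_a\mid\theta)}{f(y_a\mid\theta_0)},\qquad
\ell_z=\log\frac{f(y_z\mid y_i,\theta)}{f(y_z\mid y_i,\theta_0)} .
$$

**Lemma 5. One score for each node.** *There are measurable functions $\phi_i(\theta,y_i)$, $i\in M^+$, such that*

*(i) for each tag $z$ of $i$, the sum $\ell_z+\gamma_z\phi_i$ is a function of $(\theta,y_z)$ only;*

*(ii) for each set $a$ in (4), the difference $L_a-\sum_{i\in a}\beta_{a,i}\phi_i$ is a function of $\theta$ only.*

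*Proof.* A tag of $i$ is independent of all other nodes given $i$ and 0. Hence $L_{aw}=L_a+\sum_{z\in w}\ell_z$ when $i\in a\subseteq M^+$ and $w$ is a set of tags of $i$. The independence in Lemma 4(i) gives $L_{aw}=L_{(a\setminus i)w}$. Thus
$$
L_a+\sum_{z\in w}\ell_z\ \text{ is free of } y_i\quad\text{whenever}\quad\sum_{z\in w}\gamma_z=\beta_{a,i}. \tag{5}
$$

Let $z$ be any positive tag and $z'$ any negative tag of $i$. Choose a set $w$ of $\beta_{\{i\}}$ positive tags other than $z$. Apply (5) with $a=\{i\}$, first to $w$ and then to $w\cup\{z,z'\}$. Subtraction shows that $\ell_z+\ell_{z'}$ is free of $y_i$.

Fix one negative tag $z'$, and define $\phi_i$ as $\ell_{z'}$ at a typical level of $y_{z'}$. Then (i) holds for every positive tag. Comparing any negative tag with a positive one gives (i) for the negative tags too.

For each set $a$ in (4) and each $i\in a$, there is a set $w$ as required in (5). Together with (i), this shows that $L_a-\beta_{a,i}\phi_i$ is free of $y_i$. The difference in (ii) is therefore free of every $y_i$. ∎

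**Proposition 2. Constant exponential moments.** *For typical $\theta$, let $\psi^\theta=(D\phi_i(\theta,\cdot))_{i\in M}$. For all $o\in M$ and $c\subseteq M\setminus o$, both*
$$
E[\exp\{\pm\xi_{o|c}(\psi^\theta)\}\mid Y_c]
$$
*are finite constants. In particular, $\psi^\theta$ is admissible on each array.*

*Proof.* Fix $\theta$ and omit it from the notation. The exponent is $k\cdot\phi_M$ for some $k\in\mathcal K$ such that $k\cdot X_M$ is independent of $X_c$. Let $r,t$ be the test nodes of $k$. Then $G$, and hence $f$, satisfies
$$
M\perp\!\!\!\perp 0,\qquad r\perp\!\!\!\perp M\mid0,\qquad t\perp\!\!\!\perp c\mid0 .
$$
Write $E_0$ for expectation given $Y_0=\theta_0$.

By (4) and Lemma 5(ii), $L_{Mrt}-L_{Mr}$ equals $\phi_t-\phi_r-k\cdot\phi_M$ plus a constant. Its exponential is a ratio of conditional densities of $Y_t$, so
$$
E_0[e^{\phi_t}\mid Y_M,Y_r]=C\,e^{\phi_r}e^{k\cdot\phi_M},\qquad 0<C<\infty .
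$$
The first two independences now give
$$
E_0[e^{\phi_t}\mid Y_c]=C\,E_0[e^{\phi_r}]\;E[e^{k\cdot\phi_M}\mid Y_c].
$$
By the third independence, the left side equals $E_0[e^{\phi_t}]$. This is finite, because $\phi_t$ differs from the log-likelihood ratio $L_{\{t\}}$ by a constant. Both expectations on the right are positive. Hence both are finite, and the second is constant. ∎

## 5 Independence structures that force Gaussian dependence

**Positive densities.** We can now characterize the margins on $N$.

**Theorem 1. Gaussian dependence from finitely many independences.** *Let $\Sigma$ be a regular rational correlation matrix on $N$, with $|N|\geq2$ and a connected covariance graph. Let $G$ be the regular Gaussian distribution constructed in Section 4. For a positive density $f_N$, the following are equivalent:*

*(i) $f_N$ is the margin of a positive density that inherits $G$;*

*(ii) $f_N$ has Gaussian dependence of type $(\Sigma,m)$ for some finite $m\geq0$.*

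*For the margin of a positive counterpart of $G$, one has $m\geq1$.*

*Proof.* Assume (i), and let $\mathcal L$ be the linear span of the vectors $\psi^\theta$ of Proposition 2. Taking $c$ empty there shows that all their components have finite variance.

*The residuals on $N$ are normal.* Fix $\psi\in\mathcal L$, $i\in N$ and $c\subseteq N\setminus i$. Let $i',c'$ be the copies in $N'$, and let $u,u'$ be nodes $(1,3),(1,4)$ in the array of $i$. By Proposition 1,
$$
\psi_u=\tfrac12(\psi_i+\psi_{i'})+\xi,\qquad \psi_{u'}=\tfrac12(\psi_i-\psi_{i'})+\xi',
$$
where each of $\xi,\xi'$ is independent of $(Y_i,Y_{i'})$.

The three statements of Lemma 2 hold in $G$ also with $o=i$, $o'=i'$ and the present sets $c,c'$. The first two follow from Step 1 of the construction. For the third, the conditional covariance of $X_u$ and $X_{u'}$ is
$$
\tfrac14\{\operatorname{var}(X_i\mid X_c)-\operatorname{var}(X_{i'}\mid X_{c'})\}=0 .
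$$
Thus, given $Y_{cc'}$, the variables $\psi_i,\psi_{i'},\xi,\xi'$ are mutually independent, and $\psi_u$ is independent of $\psi_{u'}$.

By Lemma 1, $\psi_i$ given $Y_c$ is normal, and so is $\psi_{i'}$ given $Y_{c'}$. Their conditional variances are equal, because $\psi_u$ and $\psi_{u'}$ are conditionally uncorrelated. Since $Y_c$ and $Y_{c'}$ are independent, these variances are constant.

For $\psi=\psi^\theta$, Proposition 2 then shows that $E[\xi_{i|c}(\psi)\mid Y_c]$ is constant. By linearity, this holds throughout $\mathcal L$. We have proved that
$$
\xi_{i|c}(\psi)\ \text{ is normal and independent of } Y_c\qquad(\psi\in\mathcal L,\ i\in N,\ c\subseteq N\setminus i). \tag{6}
$$

*The scores form finitely many copies of $N(0,\Sigma)$.* By the Cramér–Wold device, (6) holds also for the vector of residuals of any finite list of elements of $\mathcal L$. Order $N$ and regress each node on its predecessors. This shows that the variables $\psi_i$, for $i\in N$ and $\psi\in\mathcal L$, are jointly normal.

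Using (6) with a single regressor, in both directions, gives
$$
\operatorname{cov}(\psi_i,\chi_j)=\rho_{ij}\operatorname{cov}(\psi_j,\chi_j)=\rho_{ij}\operatorname{cov}(\psi_i,\chi_i).
$$
Since the covariance graph is connected, $\langle\psi,\chi\rangle=\operatorname{cov}(\psi_i,\chi_i)$ does not depend on $i\in N$. After centering, an orthonormal sequence $\psi^1,\psi^2,\dots$ for this form consists on $N$ of independent copies of $N(0,\Sigma)$.

Such a sequence cannot be infinite. To see this, take $i\neq j$ with $\rho_{ij}\neq0$. The averages $q^{-1}\sum_{l\leq q}\psi_i^l\psi_j^l$ would converge almost surely to $\rho_{ij}$ under $f_{ij}$, and to zero under $f_if_j$. These two densities have the same null sets, which is a contradiction.

Take a maximal orthonormal system, of size $m$, and let $\zeta_i$ be the vector of its centered components at $i$. Then part 1 of Definition 2 holds. Moreover, for typical $\theta$, each $\phi_i(\theta,y_i)$ with $i\in N$ is an affine function of $\zeta_i(y_i)$. Its coefficients are means and covariances, so they are measurable in $\theta$.

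*The scores carry all dependence.* Let $i\neq j$ with $\sigma^{ij}\neq0$, and let $z,z'$ be the tags in (3). The inherited independences give
$$
f(y_N,y_z,y_{z'})=f_N(y_N)\int f_0(\theta)\,f(y_z\mid y_i,\theta)\,f(y_{z'}\mid y_j,\theta)\,d\theta .
$$
By Lemma 5(i) and the preceding paragraph, the integral has the form
$$
f(y_z\mid y_i,\theta_0)\,f(y_{z'}\mid y_j,\theta_0)\,J(\zeta_i,\zeta_j,y_z,y_{z'}).
$$
Use Lemma 4(ii) and fix typical levels of $y_z,y_{z'}$. We obtain, for some function $A_{ij}$,
$$
\log f_N=A_{ij}(\zeta_i,\zeta_j)+(\text{a term free of }y_i)+(\text{a term free of }y_j). \tag{7}
$$
If $\sigma^{ij}=0$, then (7) holds with $A_{ij}=0$.

Choose a reference point $y^\circ$ such that, for almost every $y$, the identities (7) hold at all $2^n$ points formed from coordinates of $y$ and $y^\circ$. Let $\Delta_i$ subtract from a function its value at $y_i=y_i^\circ$. The log-linear expansion is
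$$
\log f_N(y)=\sum_{a\subseteq N}\Big(\prod_{i\in a}\Delta_i\Big)\log f_N\,(y_a,y^\circ_{N\setminus a}).
$$
By (7), the terms with $|a|\geq3$ vanish, and those with $|a|=2$ depend only on the scores. Hence $f_N=F(\zeta_N)\prod_ig_i(y_i)$ for some functions $F,g_i$.

Each margin $f_i$ is then $g_i(y_i)$ times a function of $\zeta_i$, so $f_N/\prod_if_i$ is a function of $\zeta_N$. A likelihood ratio that is a function of a statistic equals the likelihood ratio of that statistic. This gives part 2 of Definition 2 and proves (ii). For a counterpart, $m=0$ is excluded because $X_N$ is not mutually independent.

*The converse.* Assume (ii). If $m=0$, take all additional variables to be constant. Otherwise, regard the $m$ coordinates of the scores as independent realizations of $X_N$. Extend each realization independently according to $G$, and collect the $m$ values at each new node into one variable.

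The resulting density is positive. Each of its margins is the $m$-fold product of the corresponding margin of $G$, evaluated at the scores and the new variables, times factors involving one $y_i$ each. Every independence of $G$ therefore carries over. ∎

For example, take a family of positive densities on $V$, indexed by the regular correlation matrices, in which each vanishing partial correlation of the index implies the corresponding independence. The member indexed by the correlation matrix of $G$ inherits $G$, so its margin on $N$ has Gaussian dependence. The members of the family need not be related in any other way.

**Densities with zeros.** Positivity can be forced, conditionally, by further independences. The next lemma is elementary. Related arguments about supports occur in the study of conditional information inequalities; see Kaced and Romashchenko (2013).

**Lemma 6. Conditional product supports.** *Let $a,C_1,\dots,C_q$ be disjoint node sets, and put $C=C_1\cup\dots\cup C_q$. Suppose that, for a density $f$,*

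*(i) $C_1,\dots,C_q$ are mutually independent given $a$;*

*(ii) the nodes of $a$ are mutually independent given each single $C_l$.*

*Then, for almost every level of $Y_C$, the conditional density of $Y_a$ is positive on a product set and zero outside it.*

*Proof.* Where $f(y_a)>0$, statement (i) gives
$$
f(y_a,y_C)=f(y_a)^{1-q}\prod_lf(y_a,y_{C_l}).
$$
Where $f(y_a)=0$, the joint density and all $f(y_a,y_{C_l})$ vanish almost everywhere. Thus $f(y_a,y_C)>0$ exactly when all $f(y_a,y_{C_l})>0$. By (ii), each of these conditions describes a product set of levels $y_a$. Their intersection is again a product set. ∎

Let $K$ be the concentration matrix of $G$. Choose $\kappa>0$ below its smallest eigenvalue, and an integer $q$ with $q\kappa$ above its largest. Then
$$
K_0=\frac{q\kappa I-K}{q-1},\qquad Q=\frac{K-\kappa I}{q-1}
$$
are positive definite. Define a regular Gaussian distribution $G^*$ by giving $X_V$ the concentration matrix $K_0$ and adding $q$ blocks of nodes
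$$
X_{C_l}=Q^{1/2}X_V+\varepsilon_l ,
$$
where the $\varepsilon_l$ are independent standard normal vectors. Given one block, $X_V$ has concentration matrix $K_0+Q=\kappa I$. Given the union $C$ of all blocks, it has concentration matrix $K_0+qQ=K$.

**Theorem 2. Gaussian dependence without assuming positivity.** *Let $\Sigma$ be as in Theorem 1, and let $f$ be any density that inherits $G^*$. For almost every level of $Y_C$, the conditional distribution of $Y_N$ has Gaussian dependence of type $(\Sigma,m)$. The finite number $m\geq0$ and the scores may depend on that level.*

*Proof.* The hypotheses of Lemma 6 hold with $a=V$. After restricting the sample spaces, the conditional density of $Y_V$ is therefore positive. Each independence of $G$ holds in $G^*$ with $C$ added to its conditioning set. There are finitely many of them, so almost every conditional density inherits $G$. Apply Theorem 1. ∎

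**Corollary 1. No discrete counterpart.** *The regular Gaussian distribution $G^*$ has no counterpart in which even one variable $Y_i$, $i\in N$, takes only finitely or countably many values. In particular, no discrete distribution has the independence structure of $G^*$.*

*Proof.* A function of such a variable cannot be standard normal, so Theorem 2 gives $m=0$ at almost every level of $Y_C$. The nodes of $N$ are then mutually independent given $C$. In $G^*$, their conditional covariance matrix is $\Sigma$, which is not diagonal. ∎

## 6 Small structures that no contingency table has

The distributions $G$ and $G^*$ are large. When every variable has finitely many levels, likelihood ratios attain their extremes, and much smaller examples exist. In this section, letters name both nodes and variables.

**Six variables, with zeros permitted.**

**Proposition 3. A rule for all contingency tables.** *For variables with finitely many levels, the statements*
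$$
\begin{gathered}
A\perp\!\!\!\perp H\mid C,\qquad A\perp\!\!\!\perp H\mid D,\qquad C\perp\!\!\!\perp D\mid AH,\\
A\perp\!\!\!\perp B\mid P,\qquad P\perp\!\!\!\perp CDH\mid AB,\\
P\perp\!\!\!\perp B\mid CD,\qquad P\perp\!\!\!\perp A\mid CDH
\end{gathered}
$$
*imply $P\perp\!\!\!\perp H\mid CD$. The implication fails for a regular Gaussian distribution.*

*Proof.* Condition throughout on a level of $(C,D)$ with positive probability. By the first line and Lemma 6, $(A,H)$ has a product support. By the last line, the support of $A$ is then the same at every possible level of $(P,H)$, and the support of $B$ is the same at every possible level of $P$.

By the second line, the probabilities factorize as $\pi(a,b,h\mid p)=u_p(a)v_p(b)w(a,b,h)$. The factors $u_p,v_p$ must be positive on the two common supports. For possible levels $p,p'$, we therefore have
$$
\pi(a,b,h\mid p)=\alpha(a)\beta(b)\,\pi(a,b,h\mid p'), \tag{8}
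$$
with $\alpha,\beta$ positive and finite. Let $a^*$ maximize $\alpha$, and let $b^*$ minimize $\beta$.

Independence of $P$ and $B$ gives
$$
1=\frac{\pi(b^*\mid p)}{\pi(b^*\mid p')}\leq\alpha(a^*)\beta(b^*).
$$
For every $h$ that is possible given $p'$, independence of $P$ and $A$ given $H$ yields
$$
\frac{\pi(h\mid p)}{\pi(h\mid p')}=\frac{\pi(a^*,h\mid p)}{\pi(a^*,h\mid p')}\geq\alpha(a^*)\beta(b^*)\geq1 .
$$
Both distributions of $H$ sum to one, so they are equal. This proves the rule.

For the Gaussian example, let $A,H$ have variances 10 and covariance 5. Take independent normal errors $e_1,\dots,e_4$ with variances $15,15,1,3085$, and put
$$
C=A+H+e_1,\quad D=A+H+e_2,\quad B=U-5A,\quad P=U+e_4,
$$
where $U$ abbreviates $4C-H+e_3$. The distribution of $(A,B,C,D,H,P)$ is regular.

The third, fifth and seventh premises follow from the equations. The first two follow from $5-15^2/45=0$. The fourth follows from
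$$
\operatorname{cov}(A,B)\operatorname{var}(P)=5\cdot3696=55\cdot336=\operatorname{cov}(A,P)\operatorname{cov}(B,P).
$$
Given $(C,D)$, the variables $A,H$ have variances 4 and covariance $-1$. Hence $\operatorname{cov}(P,B\mid C,D)=5-5=0$, which is the sixth premise. But $\operatorname{cov}(P,H\mid C,D)=-4$. ∎

**Five variables, for positive tables.**

**Proposition 4. Two cancellations that exclude each other.** *In a positive contingency table, the statements*
$$
A\perp\!\!\!\perp B\mid P,\qquad P\perp\!\!\!\perp H_1H_2\mid AB,\qquad
P\perp\!\!\!\perp A\mid H_1,\qquad P\perp\!\!\!\perp B\mid H_2
$$
*imply $P\perp\!\!\!\perp AB$. The implication fails for a regular Gaussian distribution.*

*Proof.* The first two statements give (8) with $H=(H_1,H_2)$. By the third, $\alpha(a)E[\beta(B)\mid a,h_1,p']$ does not depend on $a$.

Write $\omega(\alpha)=\max\alpha/\min\alpha$. Then $\omega(\alpha)\leq\omega(\beta)$, and positivity makes this inequality strict unless $\beta$ is constant. The fourth statement gives $\omega(\beta)\leq\omega(\alpha)$. Both functions are therefore constant, which is the conclusion.

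For the Gaussian example, take independent standard normal $P,e_1,\dots,e_4$, and put
$$
A=P+e_1,\quad B=P+e_2,\quad H_1=2A+B+e_3,\quad H_2=A+2B+e_4 .
$$
The first two statements follow from the equations. Also $\operatorname{cov}(P,A\mid H_1)=1-3\cdot5/15=0$, and the fourth statement follows by symmetry. But $\operatorname{cov}(P,A)=1$. ∎

By the four-variable result cited in Section 1, five is the smallest number of variables for which a regular Gaussian structure can fail to belong to a positive table.

## 7 Discussion

Traceability by itself permits many types of distribution. A particular traceable independence structure can nevertheless determine the dependence among a chosen set of variables. In Theorem 1, it fixes normality, linearity, constant residual variances and the correlations of the scores. Only the coding of each variable, noise within it, and the number of independent replicates remain free.

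The conclusion concerns the margin on $N$, or its conditional distribution in Theorem 2. We do not claim that all auxiliary variables are Gaussian. The proofs use exact cancellations and assume a density with respect to a product measure. Some arithmetic restriction on $\Sigma$ is unavoidable, since there are only countably many independence structures.

Several questions remain. One is the smallest number of variables whose independences force Gaussian dependence. Another is whether every regular Gaussian structure on five variables belongs to a contingency table with zeros. A third is whether approximate versions of the independences force approximately Gaussian scores.
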